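# HOW SHORT CAN LEAST-WEIGHT ALTERNATING PATHS BE MADE?

Claude

*Autonomous unpublished manuscript*

This paper asks how a complete bipartite graph should be weighted so that its least-weight alternating paths are short in every assignment or uncapacitated transportation problem posed on it. If the two sides have $p$ and $q\ge p$ vertices, the trivial bound on the length is $2p$. We show that the length can be kept to $p^{o(1)}$ if and only if $\log q=p^{o(1)}$. For $p=q=n$ we construct weights that keep it to $\exp O(\sqrt{\log n\log\log n})$, whereas independent weights from any one continuous distribution give, with high probability, paths of length at least of order $\sqrt{n/\log n}$. The exact order of the best bound for $p=q=n$ is left open.

LET $G$ be the complete bipartite graph with sides $X$ and $Y$, where $|X|=p$, $|Y|=q$ and $2\le p\le q$. Let $w$ assign a real weight to each of its *branches* (edges). All paths are elementary, and the *length* of a path is its number of branches. A subgraph $g$ is *optimal* if no subgraph with the same degrees weighs less. An *alternating path* for $g$ has its branches alternately in and out of $g$, the first being in and the last out. Its weight is $w(g\oplus P)-w(g)$, where $P$ is the path and $\oplus$ denotes symmetric difference.

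DESLER AND HAKIMI [1, Theorems 1 and 2] showed that if $g$ is optimal and $P$ has least weight among the alternating paths with the same ends, then $g\oplus P$ is optimal. Their algorithm moves one unit of degree at a time along such paths, and their count of operations allows each path $2p$ branches. For some weights this allowance is needed. We ask how far it can be reduced if we may choose the weights, but must do so before the degree constraints are known.

Call a path $P$ *tight* if there are numbers $\pi(v)$, called *potentials*, such that
$$\pi(x)+\pi(y)\le w(x,y)\qquad\text{for all } x\in X \text{ and } y\in Y \text{ on } P,$$
with equality on the branches of $P$. Let $\lambda(w)$ be the greatest length of a tight path, and put
$$L(p,q)=\min_w\lambda(w).$$
Section I shows that, apart from its end branches, a tight path is the same thing as a least-weight alternating path in a problem where one side has all degrees at most one. It also shows that, for nondegenerate weights, $\lambda(w)/2$ is the Lipschitz constant of the optimal transportation plan as a function of the supplies and demands. For such weights, the tight paths are the paths in the spanning trees that form a regular triangulation of a product of two simplices (see DEVELIN AND STURMFELS [2]).

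The closest earlier work concerns rules that assign $p$ workers to $q$ tasks as a function of the demands, with no requirement of optimality. The *switching cost* of a rule is the largest number of workers reassigned when one unit of demand is moved. SU, SU, DORNHAUS AND LYNCH [3] introduced this problem, and SU AND WEIN [4] improved their constant lower bound. BERGER, KUSZMAUL, POLAK, TIDOR AND WEIN [5] found a rule of switching cost $O(\log p\log pq)$. They also proved that the cost must be $p$ once $q$ is a tower of height proportional to $p$. KUSZMAUL [6] later obtained a nearly logarithmic lower bound.

The rule of [5] is not derived from weights: a part of one of its assignments need not be the assignment that it would give to that part alone. The same paper analyzes a rule with random preference lists, which does minimize a weight, but its logarithmic guarantee applies to a change of demand fixed in advance. We know of no earlier study of the worst case for minimum-weight rules.

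In Sections II and III we prove
$$L(p,q)\le 4\exp\Big(2\sqrt{\ln p\cdot\ln(2\log_2pq+3)}\Big).$$
We take from [5] the use of repeated random divisions into cells, together with the union bound that controls them. Their rule matches one pair in each cell and defers the others. Our weights cannot defer a pair, so we treat each cell recursively. In Section IV we prove
$$L(p,q)\ge\min(p,\log_2q)^c$$
for an absolute constant $c>0$. For minimum-weight rules, then, a single exponential suffices to force polynomial length. The two bounds together give the criterion stated in the abstract. Section V treats random weights.

## I. TIGHT PATHS

CONSIDER a path $v_0v_1\cdots v_m$ with branches $e_k=(v_{k-1},v_k)$. A *chord* is a branch $(v_i,v_j)$ with $j-i$ odd and at least 3. Equality on the path determines the potentials once $\pi(v_0)$ is chosen. It follows that the path is tight if and only if every chord satisfies
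$$w(v_i,v_j)\ge w(e_{i+1})-w(e_{i+2})+\cdots-w(e_{j-1})+w(e_j).\tag{1}$$
Every subpath of a tight path is tight.

A *plan* is a nonnegative function $S$ on the branches. We write $d(v,S)$ for its sum over the branches at $v$. A plan is optimal if it minimizes $\sum_e w(e)S(e)$ among plans with the same sums. We call $w$ *nondegenerate* if the two alternating halves of a circuit never have equal weight. Optimal plans are then unique.

LEMMA 1. *Let $S$ and $S'$ be optimal plans. If $S$ is positive on the odd-numbered branches of a path and $S'$ is positive on the even-numbered ones, then the path is tight.*

*Proof.* Given a chord $(v_i,v_j)$, one of the plans is positive on all of $e_{i+1},e_{i+3},\dots,e_j$. Subtract a small amount on these branches, and add the same amount on the chord and on $e_{i+2},e_{i+4},\dots,e_{j-1}$. The sums are unchanged, so optimality gives (1).

THEOREM 1. *(a) If $g$ is optimal and has degree at most one at every vertex of $Y$, then every least-weight alternating path between two vertices of $X$ is tight. Every tight path with both ends in $X$ arises in this way, from a $g$ of degree exactly one on $Y$. The same holds with $X$ and $Y$ interchanged.*

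*(b) If $w$ is nondegenerate, then any two optimal plans satisfy*
$$\sum_e|S(e)-S'(e)|\le\tfrac12\lambda(w)\sum_v|d(v,S)-d(v,S')|,\tag{2}$$
*and the constant is best possible.*

*Proof.* (a) Let $P$ be such a least-weight path. Both $g$ and $g\oplus P$ are optimal subgraphs. An integral plan with sums at most one on $Y$ is a subgraph, and a transportation problem with integral data has an integral optimum. Hence both are optimal plans, and Lemma 1 applies.

Conversely, let $P$ be tight with both ends in $X$. For each $y$ off $P$, let $\pi(y)$ be the minimum of $w(x,y)-\pi(x)$ over the vertices $x$ on $P$, and select a branch attaining it. Let $g$ consist of the selected branches and the odd-numbered branches of $P$. Every subgraph $h$ that avoids the vertices of $X$ off $P$ has weight at least $\sum_v\pi(v)d(v,h)$. Equality holds for $g$ and for $g\oplus P$. Both are therefore optimal, and so $P$ has least weight.

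(b) Direct $e$ from $X$ to $Y$ if $S'(e)>S(e)$, and from $Y$ to $X$ if $S'(e)<S(e)$. Regard $|S'-S|$ as a flow. A directed circuit could be added in a small amount to $S$ or subtracted from $S'$, and by nondegeneracy one of these changes would lower the weight. So there is no directed circuit. The flow then decomposes [7] into directed paths carrying a total of $\frac12\sum_v|d(v,S)-d(v,S')|$. Each is tight by Lemma 1, which proves (2). Equality holds for the two alternating halves of a longest tight path, whose optimality is certified by its potentials.

*Example.* Let $q>p$ and $w(x_i,y_j)=(2i-2j+1)^2$. With all potentials equal to $\frac12$, the path $y_1x_1y_2\cdots x_py_{p+1}$ is tight, so $\lambda(w)=2p$. These weights are of the Monge type studied by HOFFMAN [8].

The restriction on degrees in Theorem 1(a) is what makes the question nontrivial. Given any path $P$ of even length, choose potentials on all vertices with equality on $P$. Let $g$ consist of the odd-numbered branches of $P$ and all branches with $w(x,y)<\pi(x)+\pi(y)$. Then $g$ and $g\oplus P$ are both optimal subgraphs. With unrestricted degrees and unit capacities, therefore, every path of even length has least weight for some optimal $g$.

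## II. CONSTRUCTION OF THE WEIGHTS

WE SHALL arrange the branches in a list and give the $j$th branch the weight $-2^{-j}$. Such weights are nondegenerate, since different sets of branches have different weights.

Fix an integer $b\ge2$, and let $R=\lfloor\log_2pq\rfloor+1$. For $X'\subseteq X$ and $Y'\subseteq Y$, a *division* is a partition of $X'\cup Y'$ into $b$ sets, possibly empty, called *cells*. The following procedure lists the branches between $X'$ and $Y'$ when $|X'|\le b^d$.

**Procedure of depth $d$**

*Step 1.* If $d=1$, list the branches in any order and stop.

*Step 2.* Choose $R$ divisions with the following properties:

(i) No cell contains more than $b^{d-1}$ vertices of $X'$.

(ii) For all $A\subseteq X'$ and $B\subseteq Y'$ with $|A|=|B|=b$, some cell of some division meets both $A$ and $B$.

*Step 3.* Carry out rounds $i=1,\dots,R$. In round $i$, take the cells of the $i$th division in turn. Apply the procedure of depth $d-1$ to the cell. Append the branches of the cell that are not yet listed, in the order so obtained.

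*Step 4.* Append the remaining branches in any order.

## III. PROOF OF THE UPPER BOUND

THERE ARE three things to establish: that Step 2 is possible, that tight paths can be dismantled from their ends in the order of the list, and that few branches are removed in each round.

LEMMA 2. *Divisions satisfying* (i) *and* (ii) *exist.*

*Proof.* Give each cell $b^{d-1}$ places, and put $X'$ into these places by a uniformly random injection. Put each vertex of $Y'$ independently into a uniformly random cell. Then (i) holds.

Fix $A$ and $B$. If no cell meets both, then some set of cells contains all of $A$ and none of $B$. For a given set of $s$ cells, this has probability at most $(s/b)^b(1-s/b)^b\le4^{-b}$. There are $2^b$ sets of cells, so one division fails with probability at most $2^{-b}$. Thus $R$ independent divisions all fail with probability at most $2^{-bR}$. The number of pairs $A,B$ is at most $(pq)^b<2^{bR}$.

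Say that a path *spans* every branch joining two of its vertices. Call a path *greedy* for a list if, in each of its subpaths of positive length, the earliest spanned branch is an end branch of that subpath.

LEMMA 3. *If the $j$th branch has weight $-2^{-j}$, then every tight path is greedy.*

*Proof.* Let $(x,y)$ be the earliest branch spanned by a subpath, and let its weight be $-\omega$. All other spanned branches have weights in $[-\omega/2,0)$. Suppose that, along the subpath, $x$ has a neighbor $y'\ne y$ and $y$ has a neighbor $x'\ne x$. Then
$$\pi(x')+\pi(y')=w(x',y)+w(x,y')-\pi(x)-\pi(y)\ge-\omega+\omega=0>w(x',y'),$$
contrary to tightness. So one of $x,y$ has the other as its only neighbor, and $(x,y)$ is an end branch.

THEOREM 2. *For every integer $d\ge1$ there are nondegenerate weights with*
$$\lambda(w)\le2\lceil p^{1/d}\rceil\,\Lambda^{d-1},\qquad\text{where }\Lambda=2\log_2pq+3.$$
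*In particular, $L(p,q)\le4\exp(2\sqrt{\ln p\ln\Lambda})$.*

*Proof.* We show by induction that a greedy path for a list of depth $d$ has length at most $f_d=2b(2R+1)^{d-1}$. For $d=1$ this holds because $|X'|\le b$.

Let $d>1$, and let $P$ be greedy. Repeatedly delete the earliest spanned branch together with an end vertex at which it is incident. For $1\le i\le R+1$, let $P_i$ be what remains at the first moment when no branch listed in rounds $1,\dots,i-1$ is spanned. Then $P_1=P$, and $P_{i+1}$ is a subpath of $P_i$, possibly a single vertex.

The branches deleted between $P_i$ and $P_{i+1}$ were all listed in round $i$, and they form at most two subpaths. Each of these is connected, so it lies in one cell of the $i$th division. It spans no branch of an earlier round. Hence the branches it spans occur in the same order in the whole list as in the list of that cell. It is therefore greedy for the list of the cell, and has length at most $f_{d-1}$.

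The path $P_{R+1}$ spans no branch that lies within a cell. By (ii) it has fewer than $b$ vertices on one side, so its length is less than $2b$. Altogether, $P$ has length at most $2Rf_{d-1}+2b\le f_d$.

Now take $b=\lceil p^{1/d}\rceil$, apply the procedure to $G$, and use Lemma 3 and $2R+1\le\Lambda$. For the last assertion take $d=\lceil\sqrt{\ln p/\ln\Lambda}\rceil$. Then $(\ln p)/d$ and $(d-1)\ln\Lambda$ are both at most $\sqrt{\ln p\ln\Lambda}$, and $b\le2p^{1/d}$.

## IV. THE LOWER BOUND

WE NOW show that a large side $Y$ forces long tight paths under every weighting. The plan is to double the length of a path at each stage, while losing only a constant factor in the number of available vertices of $X$. Lemma 4 tells when two tight paths can be joined. Lemmas 5 to 7 find sets of vertices on which its hypotheses can be met, and Lemma 8 carries out the doubling. In these lemmas $w$ is nondegenerate.

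Two distinct vertices $y,y'$ define a linear order on $X$:
$$x<_{y,y'}x'\quad\text{if}\quad w(x,y)+w(x',y')<w(x,y')+w(x',y).\tag{3}$$
This is the order of increasing $w(x,y)-w(x,y')$.

LEMMA 4. *Let $P$ and $P'$ be tight paths of positive length whose only common vertex is $z\in X$, an end of both. Suppose that*
$$x<_{y,y'}z<_{y,y'}x'$$
*for all $x\ne z$ and $y$ on $P$, and all $x'\ne z$ and $y'$ on $P'$. If both paths have all their ends in $X$, then $P\cup P'$ is tight.*

*Proof.* We may add a constant to the potentials of $P'$ on $X$ and subtract it on $Y$. So we may assume that the two systems of potentials agree at $z$. Put $\sigma(x,y)=w(x,y)-\pi(x)-\pi(y)$. Condition (3) is unchanged when $w$ is replaced by $\sigma$.

Let $y$ be on $P$ and $x'\neq z$ on $P'$. Take for $y'$ the neighbor of $z$ on $P'$, so that $\sigma(z,y')=0$. From $z<_{y,y'}x'$ we get
$$\sigma(x',y)>\sigma(z,y)+\sigma(x',y')\ge0.$$
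Next let $x\ne z$ be on $P$ and $y'$ on $P'$. Take for $y$ the neighbor of $z$ on $P$. From $x<_{y,y'}z$ we get
$$\sigma(x,y')>\sigma(x,y)+\sigma(z,y')\ge0.$$
These are all the new chords.

Two subsets of a linearly ordered set are *separated* if one lies wholly before the other. The next lemma is standard; it is a one-dimensional form of the same-type lemma of BÁRÁNY AND VALTR [9].

LEMMA 5. *Any $r$ disjoint subsets of a linearly ordered set, each of size $rs$, have pairwise separated subsets of size $s$.*

*Proof.* Scan the elements in order until $s$ elements of one set have been passed. Keep these, and discard the rest of that set and all other scanned elements. Each remaining set has lost fewer than $s$ elements, so we may repeat.

LEMMA 6. *Every set of at least $2^{11p^2}s$ vertices of $Y$ contains disjoint sets $B_1,\dots,B_{12}$, each of size at least $s$, with the following property. For each $h\le11$ there is a linear order $<_h$ on $X$ that equals $<_{y,y'}$ for all $y\in B_h$ and $y'\in B_{h+1}\cup\dots\cup B_{12}$.*

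*Proof.* Take exactly $2^{11p^2}s$ of the vertices and split them into two equal parts. For each pair $\{x,x'\}$ in turn, order $Y$ by $w(x,y)-w(x',y)$, and halve both parts by Lemma 5 so that they are separated.

By (3), $x<_{y,y'}x'$ holds exactly when $y$ precedes $y'$ in that order. So, when all pairs have been treated, $<_{y,y'}$ is the same for every $y$ in the first part and every $y'$ in the second. We have halved $1+\binom p2\le p^2$ times. Call the first part $B_1$, and repeat within the second. After eleven such operations, call the remaining part $B_{12}$.

A sequence of sets is *monotone* in an order if each set lies wholly before the next, or each lies wholly after the next. We call these two cases its *directions*. Put $\kappa(m)=m^{2^{11}}$.

LEMMA 7. *Let eleven linear orders on $X$ be given, together with a sequence of $\kappa(m)$ disjoint subsets of $X$, each of size $\kappa(m)^{11}s$. We can select a subsequence of $m$ sets, and a subset of size $s$ from each, so that the resulting sequence is monotone in each of the orders.*

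*Proof.* Apply Lemma 5 once for each order. This leaves sets of size $s$ that are pairwise separated in all eleven orders. By the theorem of ERDŐS AND SZEKERES [10], any sequence of $r^2$ distinct numbers has a monotone subsequence of length $r$. Apply this once for each order.

Define the absolute constants
$$k=\kappa(4),\qquad K=\kappa(k),\qquad C=k^{11}K^{12}.$$

LEMMA 8. *Let $d\ge0$. Let $X_1,\dots,X_k$ be disjoint subsets of $X$, each of size $C^d$, and let $B\subseteq Y$ have at least $2^{11p^2d}$ vertices. Then there is a tight path of length at least $2^{d+1}$ such that:*

*(1) its vertices in $Y$ lie in $B$;*

*(2) its ends lie in $X_i$ and $X_j$ for some $i<j$; and*

*(3) its other vertices in $X$ lie in $X_{i+1}\cup\dots\cup X_{j-1}$.*

*Proof.* For $d=0$ take $xyx'$ with $x\in X_1$, $y\in B$ and $x'\in X_2$. This path has no chords, so it is tight.

Let $d>0$. Lemma 6 gives sets $B_1,\dots,B_{12}\subseteq B$ of size at least $2^{11p^2(d-1)}$, and orders $<_1,\dots,<_{11}$. Apply Lemma 7 with $m=4$ to $X_1,\dots,X_k$. We obtain a sequence $Z_1,Z_2,Z_3,Z_4$ of sets of size $K^{12}C^{d-1}$, monotone in all eleven orders.

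Split $Z_2$ into $K$ equal parts and apply Lemma 7 with $m=k$. This gives a sequence $U_1,\dots,U_k$ of subsets of $Z_2$, each of size $C^{d-1}$, monotone in all eleven orders. Obtain $V_1,\dots,V_k$ from $Z_3$ in the same way.

The sequence $Z_1,\dots,Z_4$ has the same direction in some six of the orders. Reversing its numbering if necessary, we may assume that it increases in these six. Among the first three of them, two give $U_1,\dots,U_k$ the same direction; let their indices be $h_1<h_2$. Among the last three, two give $V_1,\dots,V_k$ the same direction; let their indices be $h_3<h_4$. Thus $h_1<h_2<h_3<h_4\le11$.

Apply the induction hypothesis to $U_1,\dots,U_k$ and $B_{h_2}$, and call the resulting path $Q$. By properties (2) and (3), one end $u$ of $Q$ is its least vertex of $X$ in both $<_{h_1}$ and $<_{h_2}$. The other end $u'$ is its greatest in both. Likewise $V_1,\dots,V_k$ and $B_{h_4}$ yield a path $Q'$ whose ends $v$ and $v'$ are its least and greatest vertices of $X$ in both $<_{h_3}$ and $<_{h_4}$.

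Choose $z\in Z_1$, $z'\in Z_4$, $y_1\in B_{h_1}$, $y_3\in B_{h_3}$ and $y_5\in B_{12}$. Consider the five tight paths
$$P_1=zy_1u,\quad P_2=Q,\quad P_3=u'y_3v,\quad P_4=Q',\quad P_5=v'y_5z'.$$
Their vertices in $Y$ lie in $B_{h_1},B_{h_2},B_{h_3},B_{h_4},B_{12}$ respectively, and their union is a path. We join $P_t$ to $P_{t+1}\cup\dots\cup P_5$ for $t=4,3,2,1$. By Lemma 6, the only order that enters the hypothesis of Lemma 4 is $<_{h_t}$. The hypothesis holds in each case:

- For $t=4$, the vertex $v'$ is greatest on $Q'$, and it precedes $z'$.
- For $t=3$, the vertex $v$ follows $u'$, is least on $Q'$, and precedes $z'$.
- For $t=2$, the vertex $u'$ is greatest on $Q$, and it precedes all of $Z_3\cup Z_4$.
- For $t=1$, the vertex $u$ follows $z$, is least on $Q$, and precedes all of $Z_3\cup Z_4$.

The union is therefore tight, and its length exceeds $2\cdot2^d$. Its ends lie in $Z_1$ and $Z_4$, and its other vertices of $X$ lie in $Z_2\cup Z_3$. These sets came from a subsequence of $X_1,\dots,X_k$, read forward or backward, so (2) and (3) hold.

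THEOREM 3. *There is an absolute constant $c>0$ such that, for $2\le p\le q$, every real weighting has a tight path with both ends in $X$ and length at least $\min(p,\log_2q)^c$.*

*Proof.* First let $w$ be nondegenerate. Put $M=\min(p,\log_2q)$ and $D=22k^2C^2$. Let $d\ge0$ be the largest integer with $D^d\le M$.

If $d=0$, any path $xyx'$ is tight and has length $2^{d+1}$. If $d\ge1$, put $p'=kC^d$. Then $p'\le D^d\le p$ and $11p'^2d\le D^d\le\log_2q$. Restrict $X$ to $p'$ vertices and apply Lemma 8, with $p'$ in place of $p$. The path obtained is tight in $G$, because tightness involves only the vertices of the path. In both cases the length is at least $2^{d+1}\ge M^c$, where $c=1/\log_2D$.

An arbitrary $w$ is the limit of a sequence of nondegenerate weightings. Some one path serves for infinitely many of them, and the inequalities (1) pass to the limit.

COROLLARY. *Let $p\to\infty$ with $q\ge p$. Then $L(p,q)=p^{o(1)}$ if and only if $\log q=p^{o(1)}$.*

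*Proof.* If $\log q=p^{o(1)}$, then $\ln\Lambda=o(\ln p)$, and Theorem 2 gives $\ln L(p,q)=o(\ln p)$. If $L(p,q)=p^{o(1)}$, then Theorem 3 gives $\min(p,\log_2q)=p^{o(1)}$.

## V. RANDOM WEIGHTS

ONE MIGHT hope to replace the procedure of Section II by drawing the weights independently from a well-chosen distribution. The next result shows that no continuous distribution will do, even one that depends on the size of the graph.

THEOREM 4. *Let $p=q=n$, and let the weights be independent with a common continuous distribution function $F$. With probability tending to one, uniformly in $F$,*
$$\lambda(w)\ge m=\Big\lfloor\sqrt{n/(3\ln n)}\Big\rfloor.$$

*Proof.* The numbers $F(w(e))$ are independent and uniform on $[0,1]$. Call $e$ *light* if $F(w(e))\le1/m$. By the Chernoff bound, with probability tending to one no vertex is incident with more than $5n/(4m)$ light branches.

Start at any vertex $v_0$. At step $j=1,\dots,m$, call a vertex *eligible* if it lies on the side opposite $v_{j-1}$, is not yet on the path, and has no light branch to any of $v_{j-3},v_{j-5},\dots$. Examine the branches from $v_{j-1}$ to the vertices not on the path; none of them has been examined before. Choose an eligible $v_j$ with
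$$(j-1)/m^2<F(w(v_{j-1},v_j))\le j/m^2.$$

Under the above bound on light branches, at most $5n/8+m$ vertices of that side are ineligible. For large $n$, at least $n/3$ are then eligible. Given the past, a step with that many eligible vertices fails with probability at most $\exp(-n/(3m^2))\le1/n$. So all $m$ steps succeed with probability tending to one.

The weights increase along the resulting path, so the right side of (1) is at most $w(e_j)$. The branch $e_j$ is light and no chord is light. Hence the path is tight.

## VI. CONCLUSIONS

IN ASSIGNMENT and uncapacitated transportation problems on a complete bipartite graph, one weighting can make all least-weight alternating paths subpolynomial in the smaller side exactly when the logarithm of the larger side is subpolynomial in it. In particular, there is an $n\times n$ cost matrix whose optimal plan is unique for all supplies and demands and has Lipschitz constant
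$$\exp\big((2+o(1))\sqrt{\ln n\ln\ln n}\big)$$
or less, in the sense of (2).

Two finer questions remain open. When $\log_2q=p^\epsilon$ for a fixed $\epsilon$ with $0<\epsilon<1$, our bounds place $L(p,q)$ between $p^{c\epsilon}$ and $p^{2\sqrt\epsilon+o(1)}$, and the constant $c$ that our proof gives is very small. We also do not know whether $L(n,n)$ is bounded by a power of $\log n$, as the switching cost of unrestricted rules is [5].
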